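# Sharp Double Negative Control Inference on a Constant Risk Ratio in Test-Negative Design Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Shi, Miao and Tchetgen Tchetgen used two negative controls to estimate a causal risk ratio from a test-negative design with unmeasured confounding and selection bias. Their identification is approximate and requires an infection risk of at most a small $\delta$ in every latent stratum. We show that its error can be arbitrarily large for any $\delta$. We then assume that the risk ratio is constant across levels of the negative control outcome as well as the confounders; without some such addition, no method has an error controlled by $\delta$ alone. In this model the bridge equation holds exactly among the test-positive cases, and we derive the sharp identified set for every $\delta<1$, for confounders and negative controls of any dimension. When that equation has a unique solution, the set lies in an explicit interval of logarithmic width at most $-\log(1-\delta)$, which is best possible. Finally, suppose that the negative control outcome does not affect infection and that positivity, completeness and solvability conditions hold. Then infection needs to be rare in only one unknown latent stratum, and the resulting bounds are again sharp. If the stratum risks come arbitrarily close to zero, the risk ratio is identified exactly, whatever the prevalence.

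## 1 Introduction

### 1.1 Test-negative design studies and the rare infection assumption

A test-negative design (TND) recruits patients who seek care for symptoms and compares the vaccination histories of those who test positive and negative. Its usual target is vaccine effectiveness (VE), one minus the causal risk ratio $R$. Unmeasured traits such as healthcare seeking behavior can affect vaccination, infection and recruitment, so confounding and selection bias occur together.

Li et al. (2024) addressed both biases with a negative control exposure (NCE) and a negative control outcome (NCO). Their Theorem 1 expresses $R$ through a treatment confounding bridge function. Their Theorem 2 shows that this function satisfies an observable equation among the test-negative controls up to a factor $(1-\delta)^{\pm3}$, where $\delta$ bounds the infection risk in every latent stratum. The equation must then be inverted. Under a further continuity assumption on the inverse, their Appendix I bounds the error in $\log R$ by $-2\log\{1-\eta(\delta)\}$, where the modulus $\eta$ is unspecified and depends on the unknown distribution.

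Two questions remain. What do the data determine about $R$ at a given $\delta$? And must infection be rare in every stratum?

### 1.2 Negative control methods and bounds

Double negative control identification goes back to Miao et al. (2018), and the treatment bridge used here is that of Cui et al. (2024). For confounded outcome-dependent sampling, Li et al. (2022) gave doubly robust inference on a constant *odds* ratio. They named the rare outcome assumption as one reason for leaving the risk ratio scale. TND results for risk ratios that avoid rarity typically restrict the test-negative illness, as in Schnitzer (2022), the supplement of Li et al. (2022), Boyer et al. (2025) and Andrews et al. (2026).

Without unmeasured confounding, an odds ratio and a prevalence bound give bounds on a risk ratio (Manski, 1995; King and Zeng, 2002; Jun and Lee, 2021). Gabriel et al. (2020) and Kundu et al. (2024) gave bounds that allow confounding but use no negative controls. Ghassami et al. (2023) obtained bounds from proxies under random sampling. We know of no earlier sharp bounds in the double negative control TND model.

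We borrow several ideas. Case-only designs use the fact that independent factors with multiplicative effects stay independent among cases (Piegorsch et al., 1994; Schmidt and Schaid, 1999). Support functions are a standard way to describe identified sets (Beresteanu et al., 2011). Hu (2008) and Kuroki and Pearl (2014) recovered latent quantities as eigenvalues. Mazaheri et al. (2024) iterated proxy equations to obtain moments of latent additive effects under random sampling. Our point identification result is an instance of identification at infinity (Chamberlain, 1986).

### 1.3 Outline

Section 2.1 sets up the model. In Section 2.2 we strengthen the homogeneity assumption of Li et al. (2024) to hold given the NCO, and replace their approximate equation among controls by an exact equation among cases. Section 2.3 gives our main result, the sharp identified set, and Section 2.4 gives inference at fixed $\delta$. Section 2.5 shows that, under further conditions on the negative controls, a bound on the smallest stratum risk can replace the bound on the largest. Section 2.6 allows vaccination to affect selection. Section 3 gives a numerical illustration and Section 4 discusses limitations. Proofs are in the appendices.

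## 2 Method

### 2.1 Preliminary: the rare infection approximation

Let $A$, $Y$ and $S$ indicate vaccination, infection and selection. Let $X$ and $U$ be the measured and unmeasured confounders, $Z$ the NCE and $W$ the NCO. These four variables take values in arbitrary standard Borel spaces. With potential outcomes $Y(a)$, the target is $R=E[Y(1)]/E[Y(0)]$.

Write $V=(W,X)$, $I_a=I(A=a)$ and
$$e_a=P(A=a\mid U,X),\qquad p_a=P(Y=1\mid A=a,U,V),\qquad s_y=P(S=1\mid Y=y,U,V).$$
We use $P_S$ and $E_S$ for probability and expectation given $S=1$. The observed law is that of $(A,Y,Z,V)$ under $P_S$, with $0<P_S(Y=1)<1$. Square-integrability refers to $P_S$.

**Assumption 1** (Identification conditions). For $a=0,1$: $Y=Y(a)$ if $A=a$; $A\perp Y(a)\mid U,X$; and $e_a>0$ almost surely.

**Assumption 2** (Negative controls and sampling). (a) $Z\perp (Y,W,S)\mid A,U,X$; (b) $W\perp A\mid U,X$; (c) $S\perp A\mid Y,U,V$.

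Parts (a) and (b) together are equivalent to Assumptions 4 and 6 of Li et al. (2024). Part (c) holds in their Figure 1(e) and is used in the proof of their Lemma 1(c). We do not need their condition $S\perp A\mid Y,U,X$. Every law constructed in our proofs satisfies it, so imposing it would not change our identified sets.

**Assumption 3** (Treatment confounding bridge function). Some square-integrable $q(A,Z,X)$ satisfies $E[q\mid A=a,U,X]=1/e_a$ for $a=0,1$.

**Assumption 4** (Bounded risk). For a given $\delta\in(0,1)$, $p_a\le\delta$ almost surely for $a=0,1$.

Assumption 4 is their rare infection assumption, except that $\delta$ need not be small. Li et al. (2024) also assume that the risk ratio is constant across strata of $(U,X)$, and that
$$E_S[q^*(A,Z,X)\mid A=a,V,Y=0]=1/P_S(A=a\mid V,Y=0),\qquad a=0,1, \tag{1}$$
has a unique solution. Their estimator targets
$$R^*=E_S[q^*AY]\big/E_S[q^*(1-A)Y].$$

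### 2.2 Tackling the approximation error with the test-positive cases

We state homogeneity conditionally on the NCO.

**Assumption 5** (No effect modification). For $a=0,1$, $p_a=R^a g(U,V)$, where $0<R<\infty$ and $g$ is unknown.

By Assumptions 1 and 2(b), this constant is the marginal causal risk ratio. If $Y\perp W\mid A,U,X$, Assumption 5 is the homogeneity assumption of Li et al. (2024). In general it adds the condition $W\perp A\mid U,X,Y=1$, which follows from the Assumption 6′ that they use for odds ratios. The NCO may still affect both infection and selection.

For a function $\rho(A,Z,X)$, define the vector
$$K=(1-A)\begin{pmatrix}1\\ \rho\end{pmatrix}+A\begin{pmatrix}\rho\\ 1\end{pmatrix}.$$

**Theorem 1** (Exact bridge equation). *Under Assumptions 1–3 and 5, the function $\rho=R^{1-2A}(q-1)$ satisfies*
$$E_S[(-1)^A\,YK\mid V]=0. \tag{2}$$

The proof is in Appendix A. Equation (2) says that $1+\rho$ solves (1) with $Y=1$ in place of $Y=0$. It uses no bound on the risk. Some of our results use the corresponding version of the uniqueness assumption.

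**Assumption 6** (Uniqueness). Equation (2) has only one square-integrable solution $\rho$, up to $P_S$-null sets.

**Example 1** (Categorical negative controls). Suppress $X$ and let $Z$ and $W$ each have $d$ levels. Let $M_{ay}$ be the matrix with $(z,w)$ entry $P_S(Z=z,W=w,A=a,Y=y)$. Then (2) reads $\rho(a,\cdot)^TM_{a1}=\mathbf 1^TM_{1-a,1}$ for $a=0,1$. Assumption 6 holds if $M_{01}$ and $M_{11}$ are nonsingular.

The next result explains why we change both the equation and the homogeneity assumption.

**Proposition 1** (Limits of the rare infection approximation). *Fix any $\delta\in(0,1)$.*

*(a) There are laws with binary $U,Z,W$ and $R=1/2$ for which $R^*$ is arbitrarily large. They satisfy Assumptions 1–6 above and Assumptions 1–8 of Li et al. (2024).*

*(b) For every $r\in(0,1)$ there are two laws with the same observed law and with risk ratios $r$ and $1$. Both satisfy Assumptions 1–4 and 6 above and Assumptions 1–8 of Li et al. (2024).*

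The proof is in Appendix B. Part (a) is consistent with their error bound, because their modulus $\eta$ depends on the law. By part (b), their assumptions alone do not allow any method to bound the error in $\log R$ in terms of $\delta$ only.

### 2.3 The sharp identified set

Let $\mathcal R_\delta$ be the set of risk ratios of all population laws that satisfy Assumptions 1–5 and produce the given observed law. For a solution $\rho$ of (2), put
$$T_a=E_S[I_a(1-Y)K\mid V],\qquad a=0,1.$$
For $r>0$ put $\gamma_r=\delta/\max(1,r)$. For $r\neq1$ also put
$$b_r=\frac{(1-r\gamma_r)\,T_0-r(1-\gamma_r)\,T_1}{(1-r)\,\gamma_r}.$$
Both $T_a$ and $b_r$ are observable functions of $V$ with values in $\mathbb R^2$. Write $x_+=\max(x,0)$.

**Theorem 2** (Sharp identified set). *A positive number $r\ne1$ belongs to $\mathcal R_\delta$ if and only if (2) has a square-integrable solution for which*
$$\ell^Tb_r\le r^a\,E_S\big[I_a(1-Y)(\ell^TK)_+\mid V\big]\quad\text{almost surely, for } a=0,1\text{ and all }\ell\in\mathbb R^2. \tag{3}$$
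*The number $1$ belongs to $\mathcal R_\delta$ if and only if (2) has a square-integrable solution with $T_0=T_1$ almost surely.*

The proof is in Appendix C. Theorem 2 needs neither completeness nor uniqueness. Under Assumption 6, one solves (2) once, and (3) is then an explicit family of moment inequalities in $r$. The inequalities say that the controls can be split into two latent groups, one with no risk and one with the largest permitted risk, which share a bridge function with the cases.

For a simple summary of the set, define
$$\theta=\frac{E_S[(1+\rho)(1-A)(1-Y)]}{E_S[(1+\rho)A(1-Y)]},\qquad
\mathcal B_\delta(t)=\begin{cases}\left[t,\ \dfrac{t}{1-\delta+\delta t}\right],&0<t\le1,\\[2mm] \big[\delta+(1-\delta)t,\ t\big],&t\ge1.\end{cases}$$
The map $\mathcal B_\delta$ is the usual conversion of an odds ratio into bounds on a risk ratio.

**Corollary 1** (Optimal error bound). *Under Assumptions 1–6, $R\in\mathcal R_\delta\subseteq\mathcal B_\delta(\theta)$. In particular, $\log\theta$ and $\log R$ have the same sign, and*
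$$|\log\theta-\log R|\le-\log(1-\delta).$$
*If $T_0=\theta T_1$ almost surely, then $\mathcal R_\delta=\mathcal B_\delta(\theta)$. No valid bounds on $\log R$ have worst-case width smaller than $-\log(1-\delta)$.*

The proof is in Appendix D. The bound does not depend on the strength of the negative controls, on the conditioning of (2), or on the selection probabilities. The reason is that the inversion is applied to an exact equation, and the risk bound enters only afterwards, in an average with nonnegative weights.

### 2.4 Estimation and inference

Take a model $\rho(A,Z,X;\tau)$ and a function $m(V,A)$ of the same dimension as $\tau$. Define
$$G(\tau,t)=\begin{pmatrix}Y\{m(V,A)\,\rho(A,Z,X;\tau)-m(V,1-A)\}\\ (1-Y)\{1+\rho(A,Z,X;\tau)\}\{tA-(1-A)\}\end{pmatrix}.$$

**Algorithm 1** (Confidence interval from $n$ independent TND records).

1. Solve $\sum_{i=1}^n G_i(\tau,t)=0$ for $(\hat\tau,\hat\theta)$.
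2. Use the sandwich variance of $\log\hat\theta$ to form a level $1-\alpha$ Wald interval $[\theta_-,\theta_+]$ for $\theta$.
3. Report $[\min\mathcal B_\delta(\theta_-),\ \max\mathcal B_\delta(\theta_+)]$ for $R$.

**Theorem 3** (Inference at fixed $\delta$). *Let Assumptions 1–6 hold with $\rho=\rho(\cdot;\tau_0)$. Suppose that $G$ is continuously differentiable near $(\tau_0,\theta)$, and that $G$ and its derivative are dominated there by a square-integrable function. Suppose also that $\Omega=E_S[\partial G(\tau_0,\theta)/\partial(\tau,t)]$ is nonsingular and that $(\hat\tau,\hat\theta)$ is consistent.*

*Then $(\hat\tau,\hat\theta)$ is asymptotically linear with influence function $-\Omega^{-1}G(\tau_0,\theta)$. If $\hat\theta$ has positive asymptotic variance, the reported interval contains all of $\mathcal R_\delta$ with probability at least $1-\alpha-o(1)$.*

The proof is in Appendix D. By comparison, Appendix J of Li et al. (2024) justifies inference on a non-null $R$ by letting $\delta$ depend on $n$, with $\log\{1-\eta(\delta_n)\}=o(n^{-1/2})$.

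### 2.5 Estimating VE when infection is rare in only one latent stratum

A small, heavily exposed group forces $\delta$ in Assumption 4 to be large. We now drop that assumption and bound only the smallest stratum risk. The analyst need not know which stratum attains it.

The method solves bridge equations alternately among cases and among controls. Starting from $\phi_0=1$, consider functions $\psi_j(Z,X)$ and $\phi_j(Z,X)$, $j\geq1$, with
$$\begin{aligned}E_S[(1-A)\psi_j-A\phi_{j-1}\mid V,Y=1]&=0,\\ E_S[(1-A)\psi_j-A\phi_{j}\mid V,Y=0]&=0.\end{aligned} \tag{4}$$

**Assumption 7** (Conditions for alternating bridges).

(a) (No effect of the NCO on infection) $Y\perp W\mid A,U,X$, so that $g=g(U,X)$.

(b) (Positivity) $0<p_a<1$ and $P(S=1\mid Y=y,U,X)>0$ almost surely, for all $a,y$.

(c) (Completeness) For $y=0,1$, under $P_S(\cdot\mid Y=y)$, every square-integrable $f(U,X)$ with conditional mean zero given $V$ vanishes almost surely.

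(d) (Solvability) Equations (4) have a sequence of square-integrable solutions.

Part (c) is Assumption 10(b) of Li et al. (2024), imposed among cases as well as controls. Part (d) concerns only the observed law. Selection may still depend jointly on $(Y,W,U,X)$.

Let $\mu_j=E_S[\phi_j\mid A=1,Y=0]$ and $g_*=\operatorname{ess\,inf}g$. We state the result for a protective vaccine. Its proof shows that $\mu_1-1$ has the sign of $R-1$, so the data determine which case applies. For $R>1$, exchange the labels of $A$ throughout this section.

**Theorem 4** (Identification from the lowest-risk stratum). *Let Assumptions 1, 2, 5 and 7 hold with $R<1$.*

*(a) The ratios $\mu_{j+1}/\mu_j$ are nondecreasing and converge to*
$$\theta^*=\frac{R(1-g_*)}{1-Rg_*}.$$
*In particular, $R=\theta^*$ if $g_*=0$.*

*(b) If $g_*\le\delta$, then $R\in\mathcal B_\delta(\theta^*)$. Every point of this interval, except possibly its left endpoint, is the risk ratio of a law that satisfies the same conditions and has the same observed law.*

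The proof is in Appendix E. It shows that the $\mu_j$ are the moments, among vaccinated controls, of the latent odds ratio
$$\Theta(U,X)=\frac{R(1-g)}{1-Rg}.$$
Thus $\theta^*$ attains the error bound of Corollary 1 with the smallest stratum risk in place of the largest.

**Example 1′** (Categorical confounder). In Example 1, let $U$ also have $d$ levels, let Assumption 7(a) hold, and let all four $M_{ay}$ be nonsingular. Then $M_{ay}=F_aD_{ay}C_y$, where
$$F_a(z,u)=P(z\mid a,u),\qquad D_{ay}=\operatorname{diag}\{P_S(u,a,y)\},\qquad C_y(u,w)=P_S(w\mid u,y).$$
All factors are nonsingular, which gives Assumption 7(b)–(d). Moreover,
$$M:=M_{11}M_{01}^{-1}M_{00}M_{10}^{-1}=F_1\operatorname{diag}\{\Theta(u)\}F_1^{-1}.$$
So $\theta^*$ is the largest eigenvalue of a matrix version of the cross-product ratio.

If $\hat M$ uses sample frequencies, then $F_1^{-1}\hat MF_1=\operatorname{diag}\{\Theta(u)\}+O_p(n^{-1/2})$. Gershgorin's theorem places all eigenvalues in discs of radius $O_p(n^{-1/2})$ about the $\Theta(u)$, with at least one in each connected component of their union. The spectral radius of $\hat M$ is therefore $\theta^*+O_p(n^{-1/2})$, even if eigenvalues are tied.

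**Example 2** (Continuous confounder). Let $U$ be standard normal, with $e_1=\operatorname{expit}(\alpha_0+\alpha_1U)$ and $g=\operatorname{expit}(\eta_0+\eta_1U)$, where $\eta_1\neq0$ and $R<1$. Let $W$ be $U$ plus independent normal noise. Let $Z$ be $U$ plus independent Laplace noise of scale $\sigma$, where $2\sigma|\alpha_1|<1$. Let the selection probability be any positive function of $(Y,U)$.

Completeness holds because normal convolution is injective on finite signed measures. Here $\Theta(u)=R/\{1+(1-R)e^{\eta_0+\eta_1u}\}$ has bounded derivatives. Integration by parts gives $E[(f-\sigma^2f'')(Z)\mid U]=f(U)$ for
$$f=\Theta^j\qquad\text{and}\qquad f(u)=Re^{\alpha_0+\alpha_1u}\,\Theta(u)^{j-1}.$$
The two functions $f-\sigma^2f''$ are square-integrable and serve as $\phi_j$ and $\psi_j$, by equation (9) in Appendix E. Since $g_*=0$, Theorem 4 identifies $R$ exactly, however large $\eta_0$ is.

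### 2.6 Allowing treatment-induced selection

Replace Assumption 2(c) by
$$P(S=1\mid A=a,Y=y,U,V)=t_a(U,X)\,h_y(U,V),\qquad t_a>0.$$
Put $N=e_0t_0+e_1t_1$, and consider the population with propensities $\tilde e_a=e_at_a/N$ and selection probabilities $\tilde s_y=Nh_y\le1$, with everything else unchanged. It satisfies Assumption 2(c) and has the same risks. It also has the same $P_S$, because $\tilde e_a\tilde s_y=e_at_ah_y$.

Hence Theorems 1–4 and Corollary 1 remain valid for the risk ratio, provided Assumption 3 is stated for $\tilde e_a$. The results of Li et al. (2024) under treatment-induced selection concern the odds ratio.

## 3 Numerical Illustration

Let $U$ be a fair coin and let $R=0.5$, so that VE is 50%. In the two strata, take vaccination probabilities $(0.2,0.6)$, selection probabilities $(0.1,0.5)$ and unvaccinated risks $(0.01,0.40)$. Let $Z$ and $W$ be binary, each associated with $U$ and independent of all other variables given $U$. The table gives population values. They do not change if selection is multiplied by a constant that depends on $Y$.

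| Method | Information about risk | Estimand | VE |
|---|---|---|---|
| Li et al. (2024) | treated as negligible | $R^*=0.376$ | 62.4% |
| Corollary 1 | at most 0.40 in every stratum | $\theta=0.405$ | 46.9% to 59.5% |
| Theorem 4 | at most 0.02 in some stratum | $\theta^*=0.497$ | 49.7% to 50.3% |

Since $R^*<\theta<1$, the value $R^*$ lies outside the identified set for every $\delta$.

## 4 Discussion

Under a risk ratio that is constant given the confounders and the NCO, the cases satisfy the bridge equation exactly. This yields the sharp identified set and, given uniqueness, an error bound that depends only on $\delta$. Under Assumption 7, a single low-risk latent stratum suffices.

Several limits remain. We have not characterized the identified set when the NCO modifies the vaccine effect, although Proposition 1(b) shows that it can then be arbitrarily wide on the logarithmic scale. The laws that establish sharpness in Theorem 2 have some selection probabilities equal to zero. The model of Li et al. (2024) permits this, and further assumptions can shrink the set. Weak negative controls do not affect the bound in Corollary 1, but they can still inflate sampling variance. Finally, for continuous $U$, Theorem 4 is an identification result and we give no rate of estimation.

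## Appendix A. Proof of Theorem 1

By Assumption 2(a), the law of $Z$ given $(A,Y,S,U,V)$ is its law given $(A,U,X)$. By Assumptions 2(b) and 2(c),
$$P(A=a,Y=y,S=1\mid U,V)=e_a\,p_a^y(1-p_a)^{1-y}s_y.$$
Hence, for square-integrable $f(Z,X)$,
$$E[I_a\,I(Y=y)\,Sf\mid U,V]=e_a\,E[f\mid A=a,U,X]\;p_a^y(1-p_a)^{1-y}s_y. \tag{5}$$

Assumption 3 gives $e_aE[q-1\mid A=a,U,X]=e_{1-a}$. With $\rho=R^{1-2A}(q-1)$ and $\omega=(e_0,Re_1)^T$, it follows that $e_aE[K\mid A=a,U,X]=R^{-a}\omega$. Substituting this and $p_a=R^ag$ into (5) gives
$$E[I_aYSK\mid U,V]=g\,s_1\,\omega,\qquad E[I_a(1-Y)SK\mid U,V]=(R^{-a}-g)\,s_0\,\omega. \tag{6}$$
The first expression does not depend on $a$. Subtracting its two versions and conditioning on $V$ proves (2). ∎

## Appendix B. Proof of Proposition 1

In this and all later constructions, set $Y(a)=I(\varepsilon\le p_a)$ with $\varepsilon$ an independent uniform variable. This gives consistency and, under Assumption 2(b), exchangeability. In this appendix there is no $X$.

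**(a)** Let $U$ and $A$ be independent fair coins and let $S=1$ always. Draw $Z$ and $W$ independently given $(A,U)$, with
$$P(Z=1\mid A,U)=(1+U)/3,\qquad P(W=1\mid A,U=0)=1/2,\qquad P(W=1\mid A,U=1)=t.$$
Take $R=1/2$ and $g(u,w)=\delta(1+uw)/2$. Then $q=2$, and all assumptions other than the two uniqueness conditions are immediate. The matrix with entries $P(w\mid u)g(u,w)$ has rows proportional to $(1,1)$ and $(1-t,2t)$. So Assumption 6 holds for $t\ne1/3$.

Let $N_a(u,w)=P(w\mid u)\{1-2^{-a}g(u,w)\}$, with row sums $n_a(u)$. The vector $x_a(u)=E[q^*-1\mid A=a,U=u]$ is in bijection with $q^*(a,\cdot)$, and (1) becomes $x_a^TN_a=\mathbf 1^TN_{1-a}$. Row $0$ of $N_a$ has equal entries. The entries of row $1$ differ by
$$\Delta_a=t(1-2^{-a}\delta)-(1-t)(1-2^{-a-1}\delta).$$
If $\Delta_0\Delta_1\neq0$, subtracting and adding the two columns gives the unique solution
$$x_a(1)=\frac{\Delta_{1-a}}{\Delta_a},\qquad x_a(0)=\frac{n_{1-a}(0)+n_{1-a}(1)-x_a(1)n_a(1)}{n_a(0)}.$$
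With $\bar g_0=\delta/2$ and $\bar g_1=\delta(1+t)/2$,
$$R^*=\frac12\cdot\frac{\sum_u\{1+x_1(u)\}\bar g_u}{\sum_u\{1+x_0(u)\}\bar g_u}.$$

Let $t$ increase to $(4-\delta)/(8-3\delta)$, which lies in $(1/2,1)$. Then $\Delta_1\uparrow0$ and $\Delta_0\to-\delta/(8-3\delta)$. Hence $x_1(1)\to+\infty$ and $x_0(1)\to0$. The denominator has a finite positive limit. The numerator is a bounded term plus $x_1(1)\{\bar g_1-\bar g_0n_1(1)/n_1(0)\}$. The factor in braces is at least $\delta t/2$, because $n_1(1)<n_1(0)$. Thus $R^*\to\infty$.

**(b)** *First law.* Put $\vartheta=r(1-\delta)/(1-r\delta)$ and choose $\epsilon,\epsilon'\in(0,1/3)$ with $\epsilon(1-\epsilon)=\vartheta\,\epsilon'(1-\epsilon')$. Define a law $Q$ of binary $(U,A,Y)$ as follows. The pair $(A,Y)$ is uniform, and $Q(U\neq Y\mid A,Y)$ equals $\epsilon$ if $A=Y$ and $\epsilon'$ otherwise. In both strata of $U$, the odds ratio between $A$ and $Y$ is $\vartheta$.

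Take a population with $U$ uniform, $p_a=r^a\delta$, and
$$\frac{e_1}{e_0}=\frac{Q(u,1,1)}{r\,Q(u,0,1)},\qquad s_1=\frac{c\,Q(u,0,1)}{e_0\delta},\qquad s_0=\frac{c\,Q(u,0,0)}{e_0(1-\delta)},$$
with $c>0$ small. Its selected law is $Q$: three cells in each stratum match by construction, and the fourth matches because the odds ratios agree.

Let $P(Z=1\mid A=a,U=u)=z_a(u)$, where $z_a$ is the affine function that maps $Q(U=1\mid a,y)$ to $(1+y)/3$ for $y=0,1$. These two arguments lie below $1/3$ and above $2/3$, so $0<z_a(0)<z_a(1)<1$ and a bridge exists. Let $P(W=1\mid U=u)=1/2+(2u-1)\delta/4$, independently of everything else.

All four $M_{ay}$ are nonsingular, so every assumption holds, with risk ratio $r$. Under $P_S$, $A$ is a fair coin independent of $(Y,Z)$. Also, $f_{ayz}(w)=P_S(w\mid a,y,z)$ is within $\delta/4$ of $1/2$.

*Second law.* Take $U=(J,Z)$ with $J$ binary and
$$P(J=j,Z=z)\propto \frac{P_S(Y=j,Z=z)}{(\delta/2)^j(1-\delta/2)^{1-j}}.$$
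Let $A$ and $W$ be fair coins, independent of each other and of $U$. Put $S=I(Y=J)$ and
$$p_a=\delta f_{a1Z}(W)\ \text{ if }J=1,\qquad p_a=1-(2-\delta)f_{a0Z}(W)\ \text{ if }J=0.$$
These risks lie in $(0,\delta)$ and average to $\delta/2$ over $W$. So the risk ratio is $1$ in every stratum of $U$.

The selected law is $P_S(y,z)f_{ayz}(w)/2$, which is the first observed law. Both uniqueness conditions therefore hold. The independence conditions hold because $A\perp W\mid U$, $Z$ is a function of $U$, and $S$ is a function of $(Y,U)$. Finally, $q=2$ is a bridge. ∎

## Appendix C. Proof of Theorem 2

Write $\gamma=\gamma_r$, so that $r^a\gamma\le\delta<1$ for $a=0,1$. We use the identity
$$(1-r\gamma)(1-x)-(1-\gamma)(1-rx)=(1-r)(\gamma-x). \tag{7}$$

**Necessity.** Take a law with risk ratio $r$ that satisfies Assumptions 1–5, and take $\rho$ from Theorem 1. If $r=1$, then (6) gives $T_0=T_1$.

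Otherwise, since $0\le g\le\gamma$, the function $\pi_a=(1-g/\gamma)/(1-r^ag)$ takes values in $[0,1]$. By (6) and (7),
$$P(S=1\mid V)\,b_r=E[(1-g/\gamma)s_0\omega\mid V]=r^aE[I_a(1-Y)S\pi_aK\mid V].$$
Thus
$$b_r=r^aE_S[I_a(1-Y)\pi_aK\mid V],\qquad a=0,1. \tag{8}$$
Since $\pi_a\ell^TK\le(\ell^TK)_+$, inequality (3) follows.

**Sufficiency.** We split the sample into three groups and then use the groups as latent strata.

*Step 1: splitting the controls.* Let $r\ne1$ and assume (3). We claim that (8) holds for some functions $\pi_a(Z,V)$ with values in $[0,1]$.

Such functions form a closed, bounded, convex subset of $L^2(P_S)$, which is weakly compact. By the Cauchy–Schwarz inequality, the map
$$\pi\mapsto r^aE_S[I_a(1-Y)\pi K\mid V]$$
is bounded and linear into the space of integrable $\mathbb R^2$-valued functions of $V$. The image of our set is therefore convex and weakly compact.

If $b_r$ were outside the image, the Hahn–Banach theorem would give a bounded measurable $\ell(V)$ with
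$$E_S[\ell^Tb_r]>\sup_\pi r^aE_S[I_a(1-Y)\pi\,\ell^TK]=r^aE_S[I_a(1-Y)(\ell^TK)_+].$$
But (3) gives the reverse weak inequality for simple functions $\ell(V)$, and then for bounded ones by dominated convergence. This proves the claim. If $r=1$, set $\pi_0=\pi_1=1$ instead.

*Step 2: three balanced groups.* Extend the observed law by a label $J$. Give cases the label $J=2$. Give controls the label $J=0$ with probability $\pi_A(Z,V)$, and $J=1$ otherwise. Put
$$\lambda_0(a)=1,\qquad \lambda_1(a)=1-r^a\gamma,\qquad \lambda_2(a)=r^a\gamma.$$
We check that, for each $j$, the vector
$$L_j(a)=r^aE_S[I_a\,I(J=j)K\mid V]\big/\lambda_j(a)$$
does not depend on $a$.

- For $j=2$, this is (2).
- For $j=0$ and $r\ne1$, both vectors equal $b_r$ by (8).
- For $j=1$ and $r\neq1$, we have $L_1(a)=(r^aT_a-b_r)/(1-r^a\gamma)$. The equation $L_1(0)=L_1(1)$ rearranges to the definition of $b_r$.
- For $r=1$, group $1$ is empty, and the statement for $j=0$ is $T_0=T_1$.

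*Step 3: the population.* Let the population law of $(A,Z,V,J)$ have density proportional to $1/\lambda_J(A)$ with respect to the extended observed law. This density is bounded and positive. Put $U=(J,W)$ and $g=\gamma I(J\ge1)$. Draw $Y$ with probability $r^Ag$, and set $S=1$ exactly when $Y=I(J=2)$.

Then $P(S=1\mid A,Z,V,J)=\lambda_J(A)$, so the selected law is the observed law. Assumptions 4 and 5 hold by construction. Assumption 2 holds because $W$ is a function of $U$, $S$ is a function of $(Y,U)$, and the risk depends only on $(A,J)$.

By Step 2, the population satisfies $E[(-1)^Ar^AK\mid U,X]=0$. The two components of this equation are
$$rE[A\rho\mid U,X]=e_0,\qquad E[(1-A)\rho\mid U,X]=re_1.$$
If either of $e_0,e_1$ vanished, these equations would force the other to vanish too. So both are positive almost surely, and Assumption 1 holds. Finally, $q=1+r^{2A-1}\rho$ satisfies $E[I_aq\mid U,X]=e_0+e_1=1$, which is Assumption 3. Hence $r\in\mathcal R_\delta$. ∎

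## Appendix D. Proof of Corollary 1 and Theorem 3

**Corollary 1.** For $r>0$ and $x\in[0,\gamma_r]$, the equation $t=r(1-x)/(1-rx)$ is equivalent to each of
$$1/r-1=(1/t-1)(1-x),\qquad r-1=(t-1)(1-rx).$$
Use the first form for $r\le1$, where $x$ ranges over $[0,\delta]$. Use the second for $r\ge1$, where $rx$ does. It follows that $r\in\mathcal B_\delta(t)$ if and only if $t=r(1-x)/(1-rx)$ for some $x\in[0,\gamma_r]$.

Take any law that satisfies Assumptions 1–5 and produces the observed law. By Assumption 6, its function $\rho$ from Theorem 1 is the one that defines $\theta$. Put $h=s_0(e_0+Re_1)$, which is nonnegative and has positive mean. Adding the two components in (6) gives
$$\theta=\frac{E[(1-g)h]}{E[(R^{-1}-g)h]}=\frac{R(1-\bar g)}{1-R\bar g},\qquad \bar g=\frac{E[gh]}{E[h]}\in[0,\gamma_R].$$
So $\mathcal R_\delta\subseteq\mathcal B_\delta(\theta)$. This interval has logarithmic width $-\log\{1-\delta+\delta\min(\theta,1/\theta)\}$, which is at most $-\log(1-\delta)$.

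Now suppose $T_0=\theta T_1$. If $\theta=1$, both sets equal $\{1\}$. Otherwise take $r\in\mathcal B_\delta(\theta)$, so that $r\neq1$, and take $x$ as above. Then $T_a=(r^{-a}-x)T$ with $T=T_0/(1-x)$, and (7) gives $b_r=(1-x/\gamma_r)T$. Hence (8) holds with the constants $\pi_a=(1-x/\gamma_r)/(1-r^ax)\in[0,1]$. This implies (3), so $r\in\mathcal R_\delta$.

Finally, let $U,Z,V$ be constant, let $g=\delta$ and let $R<1$. Then Assumption 6 holds and $T_0=\theta T_1$, so $\mathcal R_\delta=\mathcal B_\delta(\theta)$. Its logarithmic width tends to $-\log(1-\delta)$ as $R\to0$. ∎

**Theorem 3.** Equation (2) says that $E_S[YI_a\rho\mid V]=E_S[YI_{1-a}\mid V]$. Multiplying by $m(V,a)$ and summing over $a$ shows that the first block of $G(\tau_0,\theta)$ has mean zero. The second block has mean zero by the definition of $\theta$.

By Theorem 5.21 of van der Vaart (1998), a consistent root is asymptotically linear with the stated influence function under three conditions. The estimating function must be square-integrable with mean zero at the truth. It must be locally Lipschitz with a square-integrable constant. Its mean must have a nonsingular derivative at the truth. Our hypotheses give all three.

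Domination and continuity also make the sandwich variance consistent, so $P(\theta_-\le\theta\le\theta_+)\to1-\alpha$. Both endpoints of $\mathcal B_\delta(t)$ increase with $t$. On this event, the reported interval therefore contains $\mathcal B_\delta(\theta)\supseteq\mathcal R_\delta$. ∎

## Appendix E. Proof of Theorem 4

**(a)** Under Assumption 7(a), $W$ enters the right side of (5) only through $s_y$, which does not depend on $a$ or $f$. So, under $P_S(\cdot\mid Y=y)$, we have $(A,Z)\perp W\mid U,X$, and $Z$ has its population law given $(A,U,X)$. The odds of vaccination given $(U,X)$ among cases and among controls are
$$c_1=\frac{Re_1}{e_0},\qquad c_0=\frac{(1-Rg)e_1}{(1-g)e_0},$$
and $c_1/c_0=\Theta$.

For square-integrable $\psi$ and $\phi$, write $\bar\psi=E[\psi\mid A=0,U,X]$ and $\bar\phi=E[\phi\mid A=1,U,X]$. Then
$$E_S[(1-A)\psi-A\phi\mid U,V,Y=y]=\frac{\bar\psi-c_y\bar\phi}{1+c_y}. \tag{9}$$
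The right side is a function of $(U,X)$, and it is square-integrable given $Y=y$ by Jensen's inequality. By Assumption 7(b), the laws of $(U,X)$ in the four sampled $(A,Y)$ cells have the same null sets as its population law.

Completeness therefore turns (4) into $\bar\psi_j=c_1\bar\phi_{j-1}=c_0\bar\phi_j$ almost surely. By induction $\bar\phi_j=\Theta^j$, and so
$$\mu_j=E_S[\Theta^j\mid A=1,Y=0].$$
So far we have not used $R<1$. Since $\Theta-1=(R-1)/(1-Rg)$, the sign of $\mu_1-1$ is that of $R-1$.

For $R<1$ we have $0<\Theta<1$. The Cauchy–Schwarz inequality gives $\mu_j^2\le\mu_{j-1}\mu_{j+1}$, so the ratios are nondecreasing. Their limit equals $\lim_j\mu_j^{1/j}=\operatorname{ess\,sup}\Theta$. Since $\Theta$ is a continuous decreasing function of $g$, this limit is $\theta^*$.

**(b)** If $g_*\le\delta$, then $R\in\mathcal B_\delta(\theta^*)$ by the first paragraph of Appendix D.

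Conversely, take $r\in\mathcal B_\delta(\theta^*)$ with $r>\theta^*$, and define
$$\kappa=\frac{R(1-r)}{r(1-R)},\qquad g'=1-\kappa(1-g).$$
Because $\theta^*/(1-\theta^*)=(1-g_*)R/(1-R)$, the conditions on $r$ say that $1-\delta\le\kappa(1-g_*)<1$. Thus $0<\operatorname{ess\,inf}g'\le\delta$, and $g'<1$ almost surely. Direct calculation gives
$$1-r^ag'=\kappa\,(r/R)^a(1-R^ag),\qquad a=0,1.$$

Keep the law of $(U,V)$ and the law of $Z$ given $(A,U,X)$. With $N=e_0+e_1R/r$, set
$$e_a'=\frac{(R/r)^ae_a}{N},\qquad p_a'=r^ag',\qquad s_1'=\frac{cNg\,s_1}{g'},\qquad s_0'=\frac{cNs_0}{\kappa}.$$
Here $N$ is bounded and $g'$ is bounded away from zero. So $s_0'$ and $s_1'$ are probabilities for a small constant $c>0$. For $a=0,1$,
$$e_a'p_a's_1'=c\,e_ap_as_1,\qquad e_a'(1-p_a')s_0'=c\,e_a(1-p_a)s_0.$$

By (5), the new population has the same law of $(U,A,Y,Z,V)$ given $S=1$. It therefore inherits Assumptions 7(c) and 7(d). It satisfies Assumptions 1, 2, 5, 7(a) and 7(b) by construction, and its risk ratio is $r$. ∎
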